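\documentclass[11pt]{amsart}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bXn}{\mathbf{X}^{(n)}}
\newcommand{\Xn}{X^{(n)}}
\newcommand{\eps}{\varepsilon}

\title[Deleting a delay from the countdown]{Deleting a delay from the countdown process, with application to the rank of matrices over $\BF_q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For parameter $0<x\le 1/2$, Arratia and Earnest found the exact total variation distance, at each fixed time, between their countdown process started from $n$ and started from infinity. The case $x=1/q$ compares the corank of a uniform random matrix over $\BF_q$ with its limit. We give a short proof, based on deleting one step from a path, which computes neither distribution. We also give the asymptotic distance, at each fixed time, for all $0<x<1$.
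\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $\cQ_{q,n}$ be $n$ minus the rank of a uniform random $n$ by $n+m$ matrix over $\BF_q$, and let $\cQ_q$ be its limit in distribution as $n\to\infty$ with $m$ fixed. For $n\ge1$ and $m\ge0$, Fulman and Goldstein \cite{FG} showed by Stein's method that
\begin{equation}\label{FG bounds}
\frac{1}{8q^{n+m+1}}\le \dtv(\cQ_{q,n},\cQ_q)\le \frac{3}{q^{n+m+1}}.
\end{equation}
Arratia and Earnest \cite[Theorem 6.2]{AE} then found this distance exactly, along with its asymptotics. Their theorem concerns a countdown process with a real parameter $0<x\le 1/2$, observed at an integer time $t$; matrices are the case $x=1/q$, $t=m$. We reprove it, for all these $x$ and both signs of $t$, as Theorem \ref{main}.

As in \cite{AE}, the point is that only the lowest possible height is more likely for finite $n$ than in the limit. There, this fact is reached through a form of the $q$-binomial theorem, the distribution of a sum of geometric variables, a product formula for the distribution of the height, an estimate for a ratio of two such formulas, and, for $t<0$, a reflection symmetry. (For $x=1/q$ the product formula goes back to Landsberg \cite{Landsberg}.) We replace these five steps by Lemma \ref{delete}, which deletes one step from a path and uses $x+x^2+\cdots\le1$. The only probability left to evaluate is that of the lowest height, in Lemma \ref{floor}. The proof of Theorem \ref{main} relies on no outside result.

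We know of no earlier proof of the exact formula besides the one in \cite{AE}. Xu and Zhu \cite[Corollary 7]{XZ} obtained its leading term, for prime powers $q$ and $m\ge0$, from the spectral decomposition of a reversible Markov chain. Both \cite{FG} and \cite{XZ} also treat matrices with symmetry constraints, which we do not consider. In the last section, Theorem \ref{all x} gives the asymptotic distance for fixed $t$ and every $0<x<1$, as requested in \cite[Open Problem 7.1]{AE}.

\section{The countdown chain}

The construction in this section is that of \cite{AE}. Fix $x\in(0,1)$, and consider the Markov chain on the heights $0,1,2,\ldots$ which, from height $i$, stays at $i$ with probability $x^i$ and moves to $i-1$ with probability $1-x^i$. Call these two kinds of step a \emph{delay} and a \emph{death}. The chain is also known as Blomqvist's absorption process; see \cite{Rawlings}.

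\subsection{Starting from $n$, and starting from infinity}

Let $Z_1,Z_2,\ldots$ be independent geometric variables, with $\p(Z_i\ge j)=x^{ij}$ for $j=0,1,2,\ldots$. Almost surely only finitely many are nonzero. The countdown process $\bX=(X_t)_{t\in\BZ}$ has $Z_i$ delays at height $i$. Precisely, for $i\ge1$,
$$
X_t=i \quad\text{when}\quad \sum_{j>i}Z_j\ \le\ t+i\ \le\ \sum_{j\ge i}Z_j,
$$
and $X_t=0$ for $t\ge Z_1+Z_2+\cdots$. For $n\ge0$, define $\bXn$ in the same way, with $Z_i$ replaced by $0$ for all $i>n$. Thus $\Xn_t=-t$ for $t\le -n$, and from time $-n$ onward $\bXn$ is the chain above, started at height $n$. In particular, if $n+t\ge0$ then
$$
p_n(t,k):=\p(\Xn_t=k)
$$
is the probability that the chain goes from $n$ to $k$ in $n+t$ steps. We have
\begin{equation}\label{coupling}
\p(\bX\ne\bXn)\le \eps_n:=\sum_{i>n}x^i=\frac{x^{n+1}}{1-x},
\end{equation}
so $p_n(t,k)\to p(t,k):=\p(X_t=k)$ as $n\to\infty$. At time $t$, all of these processes are at or above the \emph{floor}
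$$
b(t):=\max(0,-t).
$$

For the connection with matrices, reveal the columns of a uniform $n$ by $n+m$ matrix over $\BF_q$ one at a time. If those seen so far span a subspace of codimension $i$, the next one lies in that subspace with probability $q^{-i}$. Hence, for $x=1/q$, the variables $\cQ_{q,n}$ and $\cQ_q$ are distributed as $\Xn_m$ and $X_m$.

\subsection{The first step}

\begin{observation}
For $n\ge1$, $n+t\ge1$ and all $k$,
\begin{equation}\label{first step}
p_n(t,k)=x^n\,p_n(t-1,k)+(1-x^n)\,p_{n-1}(t,k).
\end{equation}
\end{observation}

Indeed, after the first step the chain is at $n$ or at $n-1$, with probabilities $x^n$ and $1-x^n$, and it has $n+t-1$ steps to go.

\section{Deleting a delay}

\begin{lemma}\label{delete}
Let $0<x\le1/2$, $n\ge1$ and $n+t\ge1$. For every $k>b(t)$,
$$
p_{n-1}(t,k)\ \le\ p_n(t,k)\ \le\ p_n(t-1,k).
$$
\end{lemma}

\begin{proof}
A path from $n$ to $k$ in $n+t$ steps has $n-k$ deaths, and therefore $t+k\ge1$ delays. Delete its first delay, which is at some height $i\ge k\ge1$; see Figure \ref{fig}. What remains is a path from $n$ to $k$ in $n+t-1$ steps. The original path is determined by $i$ and the shorter path, and its probability is $x^i$ times that of the shorter path. Summing over paths,
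\begin{equation}\label{deletion}
p_n(t,k)\ \le\ (x+x^2+\cdots+x^n)\,p_n(t-1,k)\ \le\ p_n(t-1,k).
\end{equation}
Now \eqref{first step} gives $p_n(t,k)\ge x^np_n(t,k)+(1-x^n)p_{n-1}(t,k)$, that is, $p_n(t,k)\ge p_{n-1}(t,k)$.
\end{proof}

\begin{figure}[ht]
\begin{tikzpicture}[scale=0.7]
\draw[opacity=0.2] (-5,0) grid (3,5);
\draw[->] (-5.5,0) -- (3.6,0) node[right] {$t$};
\draw[->] (0,0) -- (0,5.4) node[right] {height};
\draw[dashed] (-5,5) -- (0,0);
\foreach \u/\v in {-4/4,-3/3,-2/3,-1/2,0/2,1/2,2/1} {\fill (\u,\v) circle (0.1);}
\foreach \u/\v in {-4/4,-3/3,-2/2,-1/2,0/2,1/1} {\draw (\u,\v) circle (0.22);}
\end{tikzpicture}
\caption{The dots show a path with $n=4$, $t=2$, $k=1$. Deleting its delay at height $3$ gives the circled path, and divides the probability by $x^3$.}
\label{fig}
\end{figure}

\begin{remark}
The first inequality in \eqref{deletion} is a path version of the familiar bound $h_j\le h_1h_{j-1}$ for complete symmetric polynomials in nonnegative variables. Geometric decay plays no part. The lemma and its proof remain valid for any delay probabilities $a_i\in[0,1)$, at heights $i\ge1$, with $\sum_i a_i\le1$.
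\end{remark}

\section{The probability of the floor}

For $x=1/q$, the next lemma is the classical probability of full rank.

\begin{lemma}\label{floor}
Let $0<x<1$, $n\ge0$ and $n+t\ge0$, and put $N=\max(n,n+t)$. Then
$$
p_n(t,b(t))=\prod_{i=|t|+1}^{N}(1-x^i).
$$
\end{lemma}

\begin{proof}
For $t\le0$, the event is that all $n+t$ steps are deaths, from the heights $n,n-1,\ldots,|t|+1$. For $t\ge0$ we use induction on $n+t$. The case $t=0$ has just been done, and for $n=0$ both sides are $1$. For $n,t\ge1$, \eqref{first step} and the induction hypothesis give
\[
p_n(t,0)=\bigl(x^n(1-x^t)+1-x^n\bigr)\prod_{i=t+1}^{n+t-1}(1-x^i)=\prod_{i=t+1}^{n+t}(1-x^i).\qedhere
\]
\end{proof}

\begin{remark}
The recursion \eqref{first step} is a probabilistic form of the $q$-Pascal rule. There is a similar induction for $p_n(t,0)$ in the proof of \cite[Theorem 5.5]{AE}. That one conditions on the last step, and draws on the distribution of $Z_1+\cdots+Z_n$.
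\end{remark}

\section{The exact distance, for $0<x\le1/2$}

For integer valued $V$ and $W$, recall that
\begin{equation}\label{dtv}
\dtv(V,W)=\sum_k\max\bigl(0,\ \p(W=k)-\p(V=k)\bigr).
\end{equation}
For $s\ge0$ write $C_s=\prod_{i>s}(1-x^i)$, which is positive.

\begin{theorem}[Arratia and Earnest]\label{main}
Let $0<x\le1/2$, $n\ge0$ and $t\in\BZ$, with $n+t\ge0$. Put $N=n+t$ if $t\ge0$, and $N=n$ if $t<0$. Then
\begin{equation}\label{exact}
\dtv(X_t,\Xn_t)=\left(\prod_{i=|t|+1}^{N}(1-x^i)\right)\left(1-\prod_{i>N}(1-x^i)\right).
\end{equation}
As $n\to\infty$ with $t$ fixed,
$$
\dtv(X_t,\Xn_t)\sim \frac{C_{|t|}}{1-x}\,x^{N+1}.
$$
\end{theorem}

\begin{proof}
For $k>b(t)$, Lemma \ref{delete} gives $p_n(t,k)\le p_{n+1}(t,k)\le\cdots$, so $p_n(t,k)\le p(t,k)$. For $k<b(t)$ both probabilities vanish. Thus only $k=b(t)$ contributes to \eqref{dtv}, and by Lemma \ref{floor} and its limit,
$$
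\dtv(X_t,\Xn_t)=\prod_{i=|t|+1}^{N}(1-x^i)-C_{|t|}.
$$
This is \eqref{exact}. The same difference is the value of the telescoping sum $\sum_{j>N}x^j\prod_{|t|<i<j}(1-x^i)$, so
\begin{equation}\label{sandwich}
\frac{x^{N+1}}{1-x}\,C_{|t|}\ \le\ \dtv(X_t,\Xn_t)\ \le\ \frac{x^{N+1}}{1-x}\prod_{i=|t|+1}^{N}(1-x^i).
\end{equation}
The last product tends to $C_{|t|}$, which gives the asymptotic formula.
\end{proof}

The condition $n+t\ge0$, which says that the number of columns is nonnegative, is left implicit in \cite[Theorem 6.2]{AE} when $t<0$. Nothing is lost by imposing it. If $n+t<0$, then $\Xn_t=|t|=X^{(|t|)}_t$, and the case $n=|t|$ of \eqref{exact} shows that the distance is $1-C_{|t|}$.

For comparison with \eqref{FG bounds}, here are bounds that differ by a factor of two.

\begin{corollary}\label{factor two}
For every prime power $q$, and all $n\ge1$ and $m\ge0$,
$$
\frac12\cdot\frac{1-q^{-m-1}}{(q-1)\,q^{n+m}}\ \le\ \dtv(\cQ_{q,n},\cQ_q)\ \le\ \frac{1-q^{-m-1}}{(q-1)\,q^{n+m}}.
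$$
\end{corollary}

\begin{proof}
Take $x=1/q$ and $t=m$ in \eqref{sandwich}. On the right, keep only the factor $1-x^{m+1}$ of the product. On the left, use $C_m=(1-x^{m+1})C_{m+1}$ and $C_{m+1}\ge1-\sum_{i\ge2}x^i\ge1/2$.
\end{proof}

\begin{remark}
The bounds displayed after \cite[Theorem 6.2]{AE} omit the factor $1-x^{t+1}$. The upper one follows from \eqref{sandwich}. So does the lower one whenever $C_t\ge1/2$, and hence when $t\ge1$ or $x\le1/3$. For $x=1/2$ and $t=0$ that lower bound needs correction, since the product on the right of \eqref{sandwich} is at most $3/8$ once $n\ge2$.
\end{remark}

The companion result for hitting times, \cite[Theorem 6.1]{AE}, also follows.

\begin{corollary}
Let $S$ and $S_n$ be the times at which $\bX$ and $\bXn$ reach zero. For $0<x\le1/2$ and $n\ge0$, we have $\dtv(S,S_n)=\dtv(X_0,\Xn_0)$.
\end{corollary}

\begin{proof}
For $s\ge1$, $\p(S_n=s)=(1-x)\,p_n(s-1,1)$ is nondecreasing in $n$ by Lemma \ref{delete}, with limit $\p(S=s)$. So the distance is $\p(S_n=0)-\p(S=0)=p_n(0,0)-p(0,0)$.
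\end{proof}

\section{The asymptotic distance, for all $0<x<1$}

The threshold $1/2$ in Theorem \ref{main} cannot be raised. For $t=0$ and $k=1$ each path has exactly one delay, and the first inequality in \eqref{deletion} is an equality. If $x>1/2$, then $x+\cdots+x^n>1$ for large $n$, and \eqref{first step} shows that $p_n(0,1)$ is eventually strictly decreasing. Height $1$ then contributes to \eqref{dtv}, in addition to the floor.

The recursion \eqref{first step} still gives the asymptotics. Arratia and Earnest suggested approaching this problem by viewing one delay at a great height as a unit shift in time, an idea they use for hitting times in \cite[Theorem 7.9]{AE}. The next theorem carries out their suggestion.

\begin{theorem}\label{all x}
Let $0<x<1$ and $t\in\BZ$, and put $D_t=\dtv(X_{t-1},X_t)$. Then $D_t>0$, and for $n\ge0$ with $n+t\ge0$,
$$
\left|\,\dtv(X_t,\Xn_t)-D_t\,\frac{x^{n+1}}{1-x}\,\right|\le\left(\frac{x^{n+1}}{1-x}\right)^2 .
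$$
In particular, $\dtv(X_t,\Xn_t)\sim D_t\,x^{n+1}/(1-x)$ as $n\to\infty$ with $x$ and $t$ fixed.
\end{theorem}

\begin{proof}
Write $\|f\|=\frac12\sum_k|f(k)|$, so that total variation distance is the norm of a difference of mass functions. Put
$$
\Delta_j=p_j(t-1,\cdot)-p_{j-1}(t,\cdot),\qquad \Delta=p(t-1,\cdot)-p(t,\cdot).
$$
Then $\|\Delta\|=D_t$, and $\|\Delta_j-\Delta\|\le\eps_{j-1}+\eps_j$ by \eqref{coupling}. For $j>n$, \eqref{first step} reads $p_j(t,\cdot)-p_{j-1}(t,\cdot)=x^j\Delta_j$. Summing over $j>n$, and using $x^j=\eps_{j-1}-\eps_j$, we get
$$
\bigl\|p(t,\cdot)-p_n(t,\cdot)-\eps_n\Delta\bigr\|\le\sum_{j>n}x^j\|\Delta_j-\Delta\|\le\sum_{j>n}(\eps_{j-1}^2-\eps_j^2)=\eps_n^2 .
$$
The stated bound follows by the triangle inequality.

Finally, $X_t\le X_{t-1}$, so $D_t\ge\p(X_t\le b(t)<X_{t-1})$. This event occurs when $Z_1=\max(t,0)$ and all other $Z_i$ vanish, so it has positive probability.
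\end{proof}

\begin{remark}
To write $D_t$ explicitly one can use the product formula, which we have not needed until now. By \cite[Theorem 5.5]{AE}, $p(t,k)=x^{k(t+k)}C_kC_{t+k}/C_0$ for $k\ge b(t)$. Hence $p(t-1,k)=(x^{-k}-x^t)\,p(t,k)$, and
$$
D_t=\frac1{2C_0}\sum_{k\ge b(t)}x^{k(t+k)}\,C_k\,C_{t+k}\,\bigl|1+x^t-x^{-k}\bigr| .
$$
For $t\ge0$, this shows that $\Delta$ is a multiple of the eigenvector that gives the leading term in \cite[Section 4.1]{XZ}. Xu and Zhu state the distance only for prime powers $q$, but their spectral analysis allows real $q>1$, so for $t\ge0$ it anticipates the leading term in Theorem \ref{all x}.
\end{remark}

\begin{thebibliography}{9}

\bibitem{AE}
{\sc Arratia, R., and Earnest, M.}
A countdown process, with application to the rank of matrices over $\BF_q(n)$.
arXiv:1605.04352 (2016).

\bibitem{FG}
{\sc Fulman, J., and Goldstein, L.}
Stein's method and the rank distribution of random matrices over finite fields.
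{\em Ann. Probab. 43}, 3 (2015), 1274--1314.

\bibitem{Landsberg}
{\sc Landsberg, G.}
Ueber eine Anzahlbestimmung und eine damit zusammenh\"angende Reihe.
{\em J. Reine Angew. Math. 111} (1893), 87--88.

\bibitem{Rawlings}
{\sc Rawlings, D.}
Absorption processes: models for $q$-identities.
{\em Adv. in Appl. Math. 18}, 2 (1997), 133--148.

\bibitem{XZ}
{\sc Xu, Y., and Zhu, X.}
Error term in the Cohen--Lenstra heuristic via random matrix approach.
arXiv:2308.02232 (2023; version of July 2025).

\end{thebibliography}

\end{document}
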